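\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lbar}{\overline{L}}
\newcommand{\Gbar}{\overline{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Batched SGD without random access]{Batched Stochastic Gradient Descent without Random Access:\\ Two Readers at Two Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that weighted mini-batch Stochastic Gradient Descent (SGD) can be run with purely sequential access to the data. Shuffle the data once, cut it into fixed batches, and let two readers go through the batches in order, one twice as fast as the other. For every least squares problem, this iteration meets the convergence bounds of SGD with fresh importance-sampled mini-batches, up to logarithmic factors and logarithmically many passes. The same holds for smooth convex functionals whose Hessians are comparable to fixed matrices. The method uses no buffer and no randomness after the shuffle, and the guarantee holds from all starting points at once. The difference in speed is essential: $s$ readers of equal speed over $d$ batches can lose a factor of order $d^{1/s}$, however the data are arranged.
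\end{abstract}

\maketitle

\section{Mathematical Formulation}

Our problem is to minimize an average
\begin{equation}\label{obj}
F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^m,
\end{equation}
when the data describing the functionals $f_i$ do not fit in fast memory. The main example is least squares. For an $n\times m$ matrix $A$ with rows $a_1,\dots,a_n$ and a vector $y\in\R^n$, it reads
\begin{equation}\label{LS}
F(x)=\frac12\|Ax-y\|^2,\qquad f_i(x)=\frac n2\bigl(\ip{a_i}{x}-y_i\bigr)^2 .
\end{equation}

Suppose that each iteration of SGD draws a fresh batch of $b$ functionals from a suitably weighted distribution. Then the expected squared error falls from $\varepsilon_0$ to $\varepsilon$ in
\begin{equation}\label{bench}
O\left(\log(2\varepsilon_0/\varepsilon)\left(\frac{L_F}{\mu}+\frac{\Lbar}{b\mu}+\frac{\sigma^2}{b\mu^2\varepsilon}\right)\right)
\end{equation}
iterations; see \cite{SV,NSW} for $b=1$ and \cite{Gower} for batches. Here $L_F$ is the Lipschitz constant of $\nabla F$, $\Lbar$ is the mean of the Lipschitz constants of the $\nabla f_i$, $\mu$ is the strong convexity parameter, and $\sigma^2$ is the variance of the gradients at the minimizer.

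A fresh batch costs $b$ random accesses to storage. Needell and Ward \cite{NW} instead fix a partition into $d$ batches beforehand and draw one batch per iteration, with weights. For least squares their leading term is $\smin^{-2}(A)\sum_\tau\|A_\tau\|^2$, where $A_\tau$ consists of the rows in batch $\tau$. They show that this gains a factor $b$ over single rows when the rows in each batch are nearly orthogonal. Their method still needs a good partition, and it still jumps to a random place in the data in every iteration.

One would like to fix the order of the batches as well, and simply read them as they are stored. Cycling through the batches, however, can be slower than \eqref{bench} by a factor of order $d$, and no partition, order or initial shuffle prevents this. We ask whether some other way of reading the stored batches sequentially attains \eqref{bench}.

{\bfseries Contribution.} We show that a second reader is enough, provided that it moves at a different speed. Store the functionals in random order, with the heavier ones repeated, and let $g_0,\dots,g_{d-1}$ be the averages over consecutive batches. The iteration is
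\begin{equation}\label{iter}
x_{k+1}\leftarrow x_k-\gamma\bigl(\nabla g_{k}(x_k)+\nabla g_{2k}(x_k)+\nabla g_{2k+1}(x_k)\bigr),
\end{equation}
with batch indices taken modulo $d$. A slow reader supplies the first term and a fast reader supplies the other two. Each reader moves forward without skipping and starts over at the end. Only the iterate and a running sum of gradients are kept in memory.

Our main result, Theorem \ref{thm:main}, shows that \eqref{iter} attains every term of \eqref{bench} up to logarithmic factors, apart from logarithmically many additional passes. It applies to every least squares problem, consistent or not, and to a class of non-quadratic objectives. For least squares, the conditioning term is within logarithms of the best that the bound of \cite{NW} can give for any partition, with no incoherence assumption and no search for a partition. Theorem \ref{thm:lower} shows that any fixed number of readers of equal speed can lose a power of $d$.

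The reason for the difference is the following. With one reader, the iterate can fit the part of the data now being read and drift as the reader moves on. It then sees small residuals all the time while staying far from the solution. In \eqref{iter} the iterate has to fit positions $k$ and $2k$ together, and doubling links any two positions in $\log_2d$ steps.

{\bfseries Organization.} After reviewing earlier work, we give our assumptions in Section \ref{sec:weights} and build the weights into the stored data. Section \ref{sec:equal} contains the lower bound for readers of equal speed. Section \ref{sec:two} proves the main theorem and applies it to least squares. Section \ref{sec:conc} lists what remains open.

{\bfseries Related work.} Fixed batches drawn at random are studied in \cite{NT,NW,Necoara}. For a fixed order, the bounds we know of are much weaker than \eqref{bench}. Oswald and Zhou \cite{OZ} show that, for a matrix with unit rows, a well chosen order needs about $\|A\|^2/\smin^2(A)$ sweeps. This exceeds the cost of random sampling by a factor $\|A\|^2$, which can be close to $n$. Sun and Ye \cite{SY} prove a polynomial gap between cyclic and randomized coordinate descent, and our lower bound uses their matrix. See \cite{YD} for recent bounds on the cyclic Kaczmarz method.

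For SGD on once-shuffled data, Mishchenko, Khaled and Richt\'arik \cite{MKR} allow large steps when every $f_i$ is strongly convex. When only $F$ is, as in \eqref{LS}, their step size is smaller by a factor of order $n$. Shamir \cite{Shamir} matches independent sampling during the first pass. Recent analyses obtain the step sizes or rates of independent sampling over many passes \cite{Liu,RPCD}, but they use a new permutation in each pass. Database systems reduce random access by mixing data in a buffer, which is fed by a sequential scan in \cite{Bismarck} and by randomly chosen blocks in \cite{Corgi}. We know of no earlier result that attains \eqref{bench} up to logarithms over many passes using sequential reads alone.

Our proof borrows three ideas. Replacing weights by repetitions is suggested in a remark of \cite{NW}. Rapid mixing under doubling is the basic property of de Bruijn graphs, and underlies the random walk of Chung, Diaconis and Graham \cite{CDG}. Testing an evolution equation against a Hilbert transform in time, in order to control half a time derivative, is Kaplan's method for parabolic equations \cite{Kaplan}.

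\section{SGD with weighting}\label{sec:weights}

Unmarked norms are Euclidean for vectors and spectral for matrices. For $X\succeq0$ we write $\|w\|_X^2=\ip{w}{Xw}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{center}
\emph{Convexity and smoothness conditions}
\end{center}
\begin{enumerate}
\item The $f_i$ are twice continuously differentiable. There are matrices $H_i\succeq0$, not all zero, and a number $K\ge1$ such that
$$K^{-1}H_i\preceq\nabla^2f_i(x)\preceq H_i\qquad\text{for all }x.$$
We put $L_i=\|H_i\|$, $\Lbar=\frac1n\sum_iL_i$, $H=\frac1n\sum_iH_i$ and $L_F=\|H\|$.
\item The number $\mu\ge0$ satisfies $K^{-1}H\succeq\mu I$, so that $F$ is $\mu$-strongly convex.
\item $F$ has a minimizer $x_*$, and $\frac1n\sum_i\|\nabla f_i(x_*)\|^2\le\sigma^2$.
\end{enumerate}
The first condition holds with $K=1$ for convex quadratics of any rank. It also holds for $f_i(x)=\phi_i(\ip{a_i}{x})$ when $K^{-1}\le\phi_i''\le1$. No single $f_i$ needs to be strongly convex.

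Fix a batch size $1\le b\le n$. Let $n_i=\max\{1,\lceil L_i/\Lbar\rceil\}$. Let $\ell\ge1$ be the least integer with $2^\ell b\ge\sum_in_i$, and put
$$d=2^\ell,\qquad N=db .$$
The \emph{stored list} $\hat f_1,\dots,\hat f_N$ contains $n_i$ copies of $\frac{N}{nn_i}f_i$ for each $i$, and is filled up with zero functionals. Let $\hat H_j$ be the matrices $H_i$, copied, scaled and padded in the same way. When the $L_i$ are equal and $n/b\geq 2$ is a power of two, this is the original list.

\begin{lemma}\label{lem:copies}
We have $N\le4n$, $\frac1N\sum_j\hat f_j=F$ and $\frac1N\sum_j\hat H_j=H$. Moreover,
$$\|\hat H_j\|\le4\Lbar\quad\text{for all }j,\qquad \frac1N\sum_j\|\nabla\hat f_j(x_*)\|^2\le4\sigma^2 .$$
\end{lemma}

\begin{proof}
Since $n_i\le1+L_i/\Lbar$, we have $\sum_in_i\le2n$, and so $N\le4n$. The two identities follow from the scaling. A copy of $f_i$ has $\|\hat H_j\|=NL_i/(nn_i)\le4\Lbar$. The last average equals $\frac{N}{n^2}\sum_in_i^{-1}\|\nabla f_i(x_*)\|^2\le4\sigma^2$.
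\end{proof}

Shuffle the stored list by a uniformly random permutation, and cut it into consecutive batches $\tau_0,\dots,\tau_{d-1}$ of size $b$. Define
$$g_p=\frac1b\sum_{j\in\tau_p}\hat f_j,\qquad H_{\tau_p}=\frac1b\sum_{j\in\tau_p}\hat H_j .$$
These are the functionals in \eqref{iter}. The shuffle is the only random step. An \emph{epoch} consists of $d$ iterations, during which the slow reader makes one pass and the fast reader makes two.

\section{Mini-batch SGD with sequential access: the case of equal speeds}\label{sec:equal}

We first show that the obvious sequential schemes fail. Let $0<\alpha\le\frac12$, and let $A$ be an $n\times n$ matrix with
\begin{equation}\label{bad}
AA^T=(1-\alpha)\mathbf 1\mathbf 1^T+\alpha I .
\end{equation}
Its rows are unit vectors and $\smin^2(A)=\alpha$. Put $\kappa=\|A\|_F^2/\smin^2(A)=n/\alpha$. By \eqref{bench}, random sampling halves the error in $O(\kappa)$ iterations.

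Take any ordered partition $\tau_0,\dots,\tau_{d-1}$ of the rows into $d\ge2$ batches of equal size. Suppose that $s$ readers, at offsets $h_1=0,h_2,\dots,h_s$, each advance by one batch per iteration. Iteration $k$ then has access to the rows in $S_k=\tau_{k+h_1}\cup\dots\cup\tau_{k+h_s}$. We allow any update
\begin{equation}\label{equal}
x_{k+1}\leftarrow x_k-\sum_{i\in S_k}\eta_{k,i}\bigl(\ip{a_i}{x_k}-y_i\bigr)a_i,
\qquad \eta_{k,i}\ge0,\qquad \Bigl\|\sum_{i\in S_k}\eta_{k,i}a_ia_i^T\Bigr\|\le1 .
\end{equation}
This covers arbitrary weights and time-varying step sizes, up to the reciprocal of the Lipschitz constant of the gradient being used.

\begin{theorem}\label{thm:lower}
For every ordered partition and all offsets there is a point $x_0\ne x_*$ such that every iteration of the form \eqref{equal} satisfies
$$\|x_k-x_*\|\ge\left(1-\frac{250\,k}{\kappa\,d^{1/s}}\right)\|x_0-x_*\|$$
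for all multiples $k$ of $d$.
\end{theorem}

\begin{proof}
We first split the rows into two sets that are rarely read together. Let $u=\lfloor(d-1)^{1/s}\rfloor$, so that $u\ge d^{1/s}/2$. By Dirichlet's theorem on simultaneous approximation, there is an integer $1\le\nu\le u^s\le d-1$ such that each of the $s$ numbers $\nu/d,\nu h_2/d,\dots,\nu h_s/d$ lies within $1/u$ of an integer. As $p$ runs from $0$ to $d-1$, the points $\nu p/d$ cover evenly a subgroup of $\R/\mathbb Z$ of order at least $\max\{u,2\}$. Let $T$ be the union of the batches $\tau_p$ with $\nu p/d\in[0,\frac12)$ modulo $1$. Then $n/2\le|T|\le2n/3$.

Call iteration $k$ exceptional if $\nu k/d$ lies within $1/u$ of $0$ or $\frac12$ modulo $1$. An epoch has at most $6d/u$ exceptional iterations. If $k$ is not exceptional, then $S_k$ and $\tau_{k+1}$ lie together in $T$ or together in $T^c$. Hence an epoch splits into at most $12d/u+1\le13d/u$ consecutive \emph{segments}, each of which is a single iteration, or uses only rows of $T$, or uses only rows of $T^c$.

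Now write $x-x_*=A^Tz$ and put $v=-\frac{1-\alpha}{\alpha}\sum_iz_i$. By \eqref{bad}, the residual of row $i$ is $\alpha(z_i-v)$. With $\eta_{k,i}=0$ for $i\notin S_k$, the update becomes
$$z_i\leftarrow z_i-\alpha\eta_{k,i}(z_i-v),\qquad v\leftarrow v+(1-\alpha)\sum_i\eta_{k,i}(z_i-v).$$
Since $AA^T\succeq(1-\alpha)\mathbf 1\mathbf 1^T$, the norm condition in \eqref{equal} gives $(1-\alpha)\sum_i\eta_{k,i}\le1$. So all the new values are convex combinations of the old ones.

Start from $z_i=|T^c|/n$ on $T$ and $z_i=-|T|/n$ on $T^c$. Then $v=0$ initially, and $v$ and all the $z_i$ stay in a fixed interval of length one. Consider the sums $\Sigma=\sum_{i\in T}z_i$ and $\Sigma'=-\sum_{i\in T^c}z_i$. Both start at $|T||T^c|/n\ge2n/9$. A single iteration changes each by at most $\alpha\sum_i\eta_{k,i}\le2\alpha$. A segment that uses only one of the two sets leaves one sum unchanged. It changes the other, up to sign, by $\alpha/(1-\alpha)$ times the change in $v$, which is again at most $2\alpha$. After $j$ segments, both sums therefore retain at least a fraction $1-9j/\kappa$ of their initial value. Finally,
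$$\|x-x_*\|^2=z^TAA^Tz\ge\alpha\left(\frac{\Sigma^2}{|T|}+\frac{\Sigma'^2}{|T^c|}\right),$$
with equality at the start. The claim follows from $j\le13k/u\le26k/d^{1/s}$.
\end{proof}

\begin{remark}
The case $s=1$ is ordinary cyclic or shuffle-once SGD. It needs order $\kappa$ \emph{passes} on a problem that random sampling solves in order $\kappa$ \emph{iterations}.
\end{remark}

\section{Mini-batch SGD with sequential access: the case of two speeds}\label{sec:two}

We return to the setting of Section \ref{sec:weights}. Recall that $\ell=\log_2d$ and $d\le4n/b$.

\begin{theorem}\label{thm:main}
Suppose that the conditions of Section \ref{sec:weights} hold. Fix $0<\delta<1$ and a step size $0<\gamma\le c/\cL$, where
$$\cL=L_F+\frac{\Lbar}{b}\,\ell\log\frac{4dm}{\delta}.$$
With probability at least $1-\delta$ over the shuffle, the iteration \eqref{iter} satisfies the following for every $x_0$ and every $k=jd$ with $j\ge1$.
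\begin{enumerate}
\item[(i)] If $\mu>0$, then
$$\|x_k-x_*\|^2\le(1-\rho)^j\|x_0-x_*\|^2+\frac{CK\ell\gamma^2d\,\sigma^2}{\delta b\rho},\qquad\text{where}\quad \rho=c\left(K\ell+\frac{\ell^2}{\gamma d\mu}\right)^{-1}.$$
\item[(ii)] For any $\mu\ge0$, the average $\bar x_k$ of $x_0,\dots,x_{k-1}$ satisfies
$$F(\bar x_k)-F(x_*)\le CK\ell^2\left(\frac{\|x_0-x_*\|^2}{\gamma k}+\frac{K\ell\gamma\sigma^2}{\delta b}\right).$$
\end{enumerate}
\end{theorem}

Tuning the step size gives the counterpart of \eqref{bench}.

\begin{corollary}\label{cor:main}
Let $\mu>0$ and $0<\varepsilon\le\varepsilon_0$, and take
$$\gamma=c\min\left\{\frac1{\cL},\ \frac{\ell}{Kd\mu},\ \frac{\delta b\mu\varepsilon}{K\ell^3\sigma^2}\right\}.$$
With probability at least $1-\delta$, we have $\|x_k-x_*\|^2\le\varepsilon$ whenever $\|x_0-x_*\|^2\le\varepsilon_0$ and $k$ is a multiple of $d$ with
\begin{equation}\label{kmain}
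k\ge C\log(2\varepsilon_0/\varepsilon)\left(K\ell d+\ell^2\frac{L_F}{\mu}+\ell^3\log\Bigl(\frac{4dm}{\delta}\Bigr)\frac{\Lbar}{b\mu}+\frac{K\ell^5}{\delta}\cdot\frac{\sigma^2}{b\mu^2\varepsilon}\right).
\end{equation}
\end{corollary}

\begin{proof}
The second bound on $\gamma$ makes $\rho$ at least a constant times $\gamma d\mu/\ell^2$. The third then makes the last term in Theorem \ref{thm:main}(i) at most $\varepsilon/2$. The first term is at most $\varepsilon/2$ once $k\ge C\ell^2\log(2\varepsilon_0/\varepsilon)/(\gamma\mu)$.
\end{proof}

\begin{remark}
The first term in \eqref{kmain} amounts to $O(K\ell)$ passes for each halving of the error. The other three are those of \eqref{bench}. For the matrix \eqref{bad} and constant $\delta$, the error is halved in $O(\kappa\log^4n)$ iterations from every starting point, whereas one reader needs order $\kappa d$.
\end{remark}

We prove the theorem by treating all the errors of one epoch as a single vector. The next two subsections introduce a norm on such vectors and show how the shuffle behaves in that norm.

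\subsection{Paths}

A \emph{path} is a sequence $w=(w_0,\dots,w_{d-1})$ of vectors in $\R^m$. A matrix $X$ with $d$ columns acts on paths through the time index, that is, as $X\otimes I$. Let $\bar w=\frac1d\sum_tw_t$, and let $\Pi w$ be the constant path with value $\bar w$. Let $(Dw)_t=w_{t+1}-w_t$ for $0\le t\le d-2$. Define
$$\Lambda=(D^TD)^{1/2},\qquad W=\Lambda+\frac{1}{d\ell}I,\qquad \Gbar=\gamma\diag(H,\dots,H),\qquad M=\Gbar+W .$$
The seminorm $\|w\|_\Lambda$ measures half a time derivative and vanishes on constant paths.

Within an epoch, the slow reader reaches batch $p$ at time $p$. The fast reader reaches it at times $\lfloor p/2\rfloor$ and $\lfloor p/2\rfloor+d/2$. Accordingly, put
$$R_0=I,\qquad(R_1w)_p=w_{\lfloor p/2\rfloor},\qquad(R_2w)_p=w_{\lfloor p/2\rfloor+d/2},\qquad P=\tfrac12(R_1+R_2).$$
All four operators fix constant paths.

\begin{lemma}\label{lem:paths}
The following hold for all paths $v$ and $w$.
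\begin{enumerate}
\item[(a)] $W\preceq\frac52I$, and the diagonal entries of $W^{-1}$ are at most $2\ell$.
\item[(b)] If $w_0=0$, then $\|w\|_W^2\le3\|w\|_\Lambda^2$.
\item[(c)] $\|R_rw\|_W^2\le2\|w\|_W^2$ and $\|R_rw\|_M^2\le2\|w\|_M^2$ for $r=1,2$.
\item[(d)] $P^\ell=\Pi$, and $P$ increases neither $\|\cdot\|_W$ nor $\|\cdot\|_M$. Moreover, $\ip{w}{\Lambda(I-P)w}\ge\frac17\|w\|_\Lambda^2$.
\item[(e)] There is a $d\times d$ matrix $J$ such that $(Jw)_{d-1}=0$, $\|Jw\|_M\le\|w\|_M$, and
$$\sum_{t=0}^{d-2}\ip{v_{t+1}-v_t}{(Jw)_t}=\ip{v}{\Lambda w}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $D^TD$ is the Laplacian of a path graph. Hence $\Lambda$ has eigenvalues $\theta_k=2\sin\frac{\pi k}{2d}\in[2k/d,2]$ for $0\le k<d$. Its orthonormal eigenvectors are $\psi_0(t)=d^{-1/2}$ and $\psi_k(t)=\sqrt{2/d}\cos\bigl(\pi k(t+\frac12)/d\bigr)$ for $k\geq1$. For every $t$,
\begin{equation}\label{green}
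\sum_{k=1}^{d-1}\frac{\psi_k(t)^2}{\theta_k}\le\sum_{k=1}^{d-1}\frac1k\le\ell .
\end{equation}
The constant eigenvector contributes $\ell$ to each diagonal entry of $W^{-1}$, and $d\ell\ge2$. This proves (a).

If $w_0=0$, then \eqref{green} and Cauchy--Schwarz give $\|\bar w\|^2=\|w_0-\bar w\|^2\le\ell\|w\|_\Lambda^2$. Therefore $\|w\|^2=d\|\bar w\|^2+\|w-\Pi w\|^2\le(d\ell+d/2)\|w\|_\Lambda^2$, which proves (b).

For the remaining parts, suppose that a $d\times d$ matrix $X$ satisfies $\|X\|\le\beta_0$ and $\|DXw\|\le\beta_1\|Dw\|$ for all $w$. Then
$$(X^T\Lambda X)^2\preceq\beta_0^2X^T\Lambda^2X\preceq\beta_0^2\beta_1^2\Lambda^2 .$$
The square root is operator monotone, and $X$ commutes with $\Gbar^{1/2}$. Thus
\begin{equation}\label{interp}
\|Xw\|_\Lambda^2\le\beta_0\beta_1\|w\|_\Lambda^2,\qquad\|Xw\|_{\Gbar}^2\le\beta_0^2\|w\|_{\Gbar}^2 .
\end{equation}

The paths $R_1w$ and $R_2w$ are the two halves of $w$ with every entry repeated. So
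$$\|R_1w\|^2+\|R_2w\|^2=2\|w\|^2,\qquad\|DR_1w\|^2+\|DR_2w\|^2\le\|Dw\|^2 .$$
Hence \eqref{interp} applies to $R_1$ and $R_2$ with $(\beta_0,\beta_1)=(\sqrt2,1)$, which gives (c). By convexity it applies to $P$ with $(\beta_0,\beta_1)=(1,2^{-1/2})$. It follows that $P$ increases neither norm, and that
$$\ip{w}{\Lambda Pw}\le2^{-1/4}\|w\|_\Lambda^2\le\tfrac67\|w\|_\Lambda^2.$$
As a Markov chain on $\ell$-bit integers, $P$ deletes the last bit and prepends a uniformly random one. Thus $P^\ell=\Pi$, and (d) is proved.

For (e), let $U=D\Lambda^{+}$, where $\Lambda^+$ is the pseudoinverse. Then $\|U\|\le1$ and $D^TU=\Lambda$. Let $Jw$ be $Uw$ followed by a zero entry; this is a discrete Hilbert transform. The required identity is $\ip{Dv}{Uw}=\ip{v}{\Lambda w}$. The sequence $DJw$ is $-D^TUw$ with its first entry removed, so $\|DJw\|\le\|\Lambda w\|=\|Dw\|$. Now apply \eqref{interp} with $\beta_0=\beta_1=1$.
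\end{proof}

\subsection{The Shuffle}

The shuffle enters only through the block diagonal matrix and the path
$$G=\gamma\diag(H_{\tau_0},\dots,H_{\tau_{d-1}}),\qquad\zeta=\gamma\bigl(\nabla g_0(x_*),\dots,\nabla g_{d-1}(x_*)\bigr).$$
We use the matrix Bernstein inequality for combinatorial sums.

\begin{proposition}[{\cite[Corollary 10.3]{MJCFT}}]\label{prop:bern}
Let $(Y_{ij})_{i,j=1}^N$ be symmetric matrices of size $n'$ with $\sum_{i,j}Y_{ij}=0$, $\|Y_{ij}\|\le r$ and $\frac1N\|\sum_{i,j}Y_{ij}^2\|\le v$. If $\pi$ is a uniformly random permutation, then for $t>0$,
$$\mathbb P\Bigl\{\Bigl\|\sum_iY_{i\pi(i)}\Bigr\|\ge t\Bigr\}\le2n'\exp\left(-\frac{ct^2}{v+rt}\right).$$
\end{proposition}

\begin{lemma}\label{lem:shuffle}
Under the assumptions of Theorem \ref{thm:main}, with probability at least $1-\delta$,
\begin{equation}\label{good}
-\frac1{50}M\preceq G-\Gbar\preceq\frac1{50}M\qquad\text{and}\qquad\|\zeta\|_{W^{-1}}^2\le\frac{32\,\ell\gamma^2d\,\sigma^2}{\delta b}.
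\end{equation}
\end{lemma}

\begin{proof}
Let storage position $i$ belong to batch $p(i)$ and hold the functional $\hat f_{\pi(i)}$. Let $E_p$ be the $d\times d$ projection onto coordinate $p$. Lemma \ref{lem:paths}(a) gives $E_p\preceq(W^{-1})_{pp}W\preceq2\ell W$. By Lemma \ref{lem:copies}, the matrices
$$X_{ij}=\frac\gamma bM^{-1/2}\bigl(E_{p(i)}\otimes\hat H_j\bigr)M^{-1/2}$$
therefore satisfy $0\preceq X_{ij}\preceq rI$, where $r=8\gamma\ell\Lbar/b$. Also
$$\sum_iX_{i\pi(i)}=M^{-1/2}GM^{-1/2},\qquad\frac1N\sum_{i,j}X_{ij}=M^{-1/2}\Gbar M^{-1/2}\preceq I .$$
Put $Y_{ij}=X_{ij}-\frac1N\sum_{j'}X_{ij'}$. These matrices sum to zero, $\|Y_{ij}\|\le r$, and
$$\frac1N\sum_{i,j}Y_{ij}^2\preceq\frac1N\sum_{i,j}X_{ij}^2\preceq rI.$$
By Proposition \ref{prop:bern}, the first part of \eqref{good} fails with probability at most $2dm\,e^{-c/r}$. This is at most $\delta/2$ when the constant in the step size bound is small enough.

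The vectors $u_j=\nabla\hat f_j(x_*)$ sum to zero. If $\hat\sigma^2\le4\sigma^2$ is their mean squared norm, then $\E\ip{u_{\pi(i)}}{u_{\pi(i')}}$ equals $\hat\sigma^2$ for $i=i'$ and $-\hat\sigma^2/(N-1)$ otherwise. The $N\times N$ matrix with these entries is at most $8\sigma^2I$. Averaging over batches, the matrix $(\E\ip{\zeta_p}{\zeta_{p'}})_{p,p'}$ is at most $(8\gamma^2\sigma^2/b)I$. The $d\times d$ matrix $W^{-1}$ has trace at most $2d\ell$, so $\E\|\zeta\|^2_{W^{-1}}\le16\ell\gamma^2d\sigma^2/b$. By Markov's inequality, the second part fails with probability at most $\delta/2$.
\end{proof}

\begin{remark}
The error allowed in \eqref{good} includes a multiple of $W$, which can be far larger than $\gamma\mu I$. So the lemma alone says nothing about the slowly converging directions, in agreement with Theorem \ref{thm:lower}. The fast reader will let us apply it to the difference of two paths, in which the initial error cancels.
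\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

Assume \eqref{good}. The rest of the argument is deterministic. All epochs use the same batches in the same order, so it suffices to study the first epoch from an arbitrary $x_0$.

\smallskip
\emph{The error equation.} Put $e_t=x_t-x_*$ for $0\le t\le d$, and let $e$ be the path $(e_0,\dots,e_{d-1})$. Define
$$Q=\sum_{r=0}^2R_r^TGR_r,\qquad\xi=\sum_{r=0}^2R_r^T\zeta .$$
Then $Q$ is block diagonal with blocks $\gamma(H_{\tau_t}+H_{\tau_{2t}}+H_{\tau_{2t+1}})$, and $\xi_t=\zeta_t+\zeta_{2t}+\zeta_{2t+1}$. Integrating the Hessians along the segment from $x_*$ to $x_t$ turns \eqref{iter} into
\begin{equation}\label{dyn}
e_{t+1}-e_t=-(Be+\xi)_t,\qquad0\le t<d,
\end{equation}
where $B$ is symmetric and block diagonal, with $K^{-1}Q\preceq B\preceq Q$. The matrix $B$ may depend on the iterates.

From \eqref{good} we have
\begin{equation}\label{equiv}
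M\preceq2(G+W),\qquad G\preceq2M .
\end{equation}
We may assume $\gamma L_F\le\frac1{10}$. The diagonal blocks of \eqref{good} then give $\gamma\|H_{\tau_p}\|\le\frac{51}{50}\cdot\frac1{10}+\frac1{50}\cdot\frac52\le\frac16$. Together with \eqref{equiv} and Lemma \ref{lem:paths}(c), this yields
\begin{equation}\label{Bbound}
B\preceq\tfrac12I,\qquad B\preceq10M .
\end{equation}
Every batch is read three times, so $\sum_t\xi_t=3\gamma d\nabla F(x_*)=0$. By Lemma \ref{lem:paths}(c) and duality,
\begin{equation}\label{Xi}
\Xi:=\|\xi\|_{W^{-1}}^2\le(1+2\sqrt2)^2\|\zeta\|_{W^{-1}}^2\le\frac{C\ell\gamma^2d\,\sigma^2}{\delta b}.
\end{equation}

Let $w_t=e_t-e_0$, and define
$$V=\|e\|_B^2,\qquad Z=\|e\|_Q^2+\|w\|_W^2 .$$
Since $\|w\|_\Lambda=\|e\|_\Lambda$, Lemma \ref{lem:paths}(b) gives
\begin{equation}\label{Z1}
Z\le KV+3\|e\|_\Lambda^2 .
\end{equation}
We will show that the squared error drops by a multiple of $Z$, up to noise, and that $Z$ controls the initial error.

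\smallskip
\emph{Step 1: the two readers see nearly the same path.} Let $q=(I-P)e$. Constant paths cancel, so $q=(I-P)w$ and $\|q\|_W\le2\|w\|_W$. Also
$$\|q\|_G\le\|e\|_G+\tfrac12\|R_1e\|_G+\tfrac12\|R_2e\|_G\le\sqrt{3/2}\,\|e\|_Q .$$
Hence $\|q\|_{G+W}^2\le4Z$, and \eqref{equiv} gives
\begin{equation}\label{q}
\|q\|_M^2\le8Z .
\end{equation}

\smallskip
\emph{Step 2: half a time derivative.} Test \eqref{dyn} against the path $Jq$. By Lemma \ref{lem:paths}(d,e), \eqref{Bbound} and \eqref{q},
\begin{align*}
\tfrac17\|e\|_\Lambda^2\le\ip{e}{\Lambda q}=-\ip{Be+\xi}{Jq}
&\le\sqrt V\,\|Jq\|_B+\sqrt\Xi\,\|Jq\|_W\\
&\le\bigl(\sqrt{10V}+\sqrt\Xi\bigr)\|q\|_M\le\sqrt{88(V+\Xi)Z}.
\end{align*}
So $3\|e\|_\Lambda^2\le200\sqrt{(V+\Xi)Z}\le\frac12Z+20000(V+\Xi)$. Inserting this in \eqref{Z1}, we obtain
\begin{equation}\label{Z2}
Z\le C_1(KV+\Xi),\qquad C_1=40002 .
\end{equation}

\smallskip
\emph{Step 3: descent.} Expanding $\|e_{t+1}\|^2$ by \eqref{dyn} and summing over $t$,
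$$\|e_d\|^2=\|e_0\|^2-2V-2\ip{\xi}{e}+\|Be+\xi\|^2 .$$
Since $\sum_t\xi_t=0$, we have $|\ip{\xi}{e}|=|\ip{\xi}{w}|\le\sqrt{\Xi Z}$. By \eqref{Bbound} and Lemma \ref{lem:paths}(a), the last term is at most $2\|Be\|^2+2\|\xi\|^2\le V+5\Xi$. Hence
$$\|e_d\|^2\le\|e_0\|^2-V+2\sqrt{\Xi Z}+5\Xi .$$
Now $V\ge Z/(C_1K)-\Xi$ by \eqref{Z2}, and $2\sqrt{\Xi Z}\le Z/(2C_1K)+2C_1K\Xi$. Therefore
\begin{equation}\label{descent}
\|e_d\|^2\le\|e_0\|^2-\frac{Z}{2C_1K}+3C_1K\Xi .
\end{equation}

\smallskip
\emph{Step 4: mixing.} Because $P^\ell=\Pi$, we have $e-\Pi e=\sum_{i=0}^{\ell-1}P^iq$. Lemma \ref{lem:paths}(d) and \eqref{q} give $\|e-\Pi e\|_M\le\ell\sqrt{8Z}$. By \eqref{equiv},
$$\|\Pi e\|_G\le\|e\|_G+\sqrt2\,\|e-\Pi e\|_M\le(1+4\ell)\sqrt Z\le5\ell\sqrt Z .$$
The batches partition the stored list, so $\sum_pH_{\tau_p}=dH$ exactly. Since $\Pi e$ is a constant path, this means $\|\Pi e\|_G^2=\gamma d\|\bar e\|_H^2$. Also $\|\bar e-e_0\|^2\le\|w\|^2/d\le\ell\|w\|_W^2$. We conclude that
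\begin{equation}\label{mix}
\|\bar e\|_H^2\le\frac{25\ell^2}{\gamma d}Z,\qquad\|\bar e-e_0\|^2\le\ell Z .
\end{equation}

\smallskip
\emph{Step 5: conclusion.} If $\mu>0$, then $H\succeq K\mu I$ and \eqref{mix} give
$$\|e_0\|^2\le2\|\bar e-e_0\|^2+2\|\bar e\|^2\le\left(2K\ell+\frac{50\ell^2}{\gamma d\mu}\right)\frac ZK .$$
By \eqref{descent}, $\|e_d\|^2\le(1-\rho)\|e_0\|^2+3C_1K\Xi$. Iterating over epochs and using \eqref{Xi} proves (i).

For (ii), summing \eqref{descent} shows that the values of $Z$ in the first $j$ epochs add up to at most $2C_1K\|e_0\|^2+6C_1^2K^2j\,\Xi$. We have $F(x)-F(x_*)\le\frac12\|x-x_*\|_H^2$, and $\bar x_k-x_*$ is the mean of the vectors $\bar e$ of these epochs. Convexity, \eqref{mix} and \eqref{Xi} now give (ii). \qed

\subsection{Least Squares Objective}

For \eqref{LS} with $A$ of full column rank, take $H_i=na_ia_i^T$. Then $K=1$ and
$$L_F=\|A\|^2,\qquad\Lbar=\|A\|_F^2,\qquad\mu=\smin^2(A),\qquad\sigma^2=n\sum_i\|a_i\|^2\bigl(\ip{a_i}{x_*}-y_i\bigr)^2 .$$
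Only the row norms are needed to lay out the data. Below, $\widetilde O$ hides powers of $\log n$. Corollary \ref{cor:main} becomes the following.

\begin{corollary}\label{cor:LS}
For every such $A$, every $y$ and every $1\le b\le n$, with probability at least $0.99$ over the shuffle, the iteration \eqref{iter} with the step size of Corollary \ref{cor:main} reaches $\|x_k-x_*\|^2\le\varepsilon$ after
$$k=\widetilde O\left(\log(2\varepsilon_0/\varepsilon)\left(\frac nb+\frac{\|A\|^2+\|A\|_F^2/b}{\smin^2(A)}+\frac{\sigma^2}{b\,\smin^4(A)\,\varepsilon}\right)\right)$$
iterations, each of which reads at most $3b$ rows sequentially.
\end{corollary}

\begin{remark}
Every partition of the rows into batches of size $b$ satisfies
$$\sum_\tau\|A_\tau\|^2\ge\max\bigl\{\|A\|^2,\ \|A\|_F^2/b\bigr\},$$
by the triangle inequality and because each $A_\tau$ has rank at most $b$. So, up to logarithms, the middle term above is no larger than the leading term in \cite{NW} for the best partition. The residual term is divided by $b$ however the residual is distributed over the rows.
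\end{remark}

Every epoch applies the same affine map, so classical polynomial acceleration is available. We symmetrize by a backward sweep, as Bj\"orck and Elfving \cite{BE} do for the Kaczmarz method.

\begin{corollary}\label{cor:acc}
Let $b=1$, $\delta=0.01$ and $\gamma=c/\cL$. Follow each epoch of \eqref{iter} by the same steps in reverse order, and apply the Chebyshev semi-iterative method \cite{GV} to this double epoch. With probability at least $0.99$, for all $y$ in the range of $A$ at once, the squared error falls from $\varepsilon_0$ to $\varepsilon$ after
$$\widetilde O\left(\log(2\varepsilon_0/\varepsilon)\left(n+\frac{\sqrt n\,\|A\|_F}{\smin(A)}\right)\right)$$
sequential row reads, using $O(m)$ working memory.
\end{corollary}

\begin{proof}
Here $\sigma=0$, and an epoch multiplies the error by a matrix $T$ that does not depend on $y$. Theorem \ref{thm:main}(i) gives $\|T\|^2\le1-\rho$. Each factor of $T$ is symmetric, so the double epoch multiplies the error by $T^TT$, whose spectrum lies in $[0,1-\rho]$. After $j$ double epochs, the three-term Chebyshev recurrence for this interval has multiplied the norm of the error by at most $2e^{-2j\sqrt\rho}$. A double epoch reads at most $6d$ rows, and
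$$d\rho^{-1/2}\le C\bigl(d\sqrt\ell+\ell\sqrt{d\cL/\mu}\bigr).$$
Since $d\le4n$ and $\cL=\widetilde O(\|A\|_F^2)$, the claim follows.
\end{proof}

Up to logarithms and the cost of one pass, this is the bound of Lee and Sidford \cite{LS} for the accelerated randomized Kaczmarz method, which makes a random access for every row it reads.

\section{Conclusion}\label{sec:conc}

For least squares, and more generally under the conditions of Section \ref{sec:weights}, the benefits of weighting and batching do not require random access. After one shuffle, two sequential readers with speeds one and two recover them up to logarithms, while readers of equal speed can lose a power of the number of batches.

We have not optimized the constants, we do not know the right powers of the logarithm, and we report no experiments. The proof uses the comparison of each Hessian with a fixed matrix, so it does not cover arbitrary smooth convex functionals or the hinge loss treated in \cite{NW}. Finding a sequential schedule with a comparable guarantee for the hinge loss is a natural next problem.

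\end{document}
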